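# Preference Elicitation from Many Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

Exactly learning a monotone DNF formula over $n$ items takes $2^{\Omega(n)}$ value queries, but an auctioneer needs only enough information to allocate the items well. We ask how many bidders it takes before allocating becomes as hard as learning. For $k$ bidders with $s$-term DNF preferences, where $n\le s\le \mathrm{poly}(n)$, we show that this happens at $k=\Theta(n/\log n)$. Below that point, finding an optimal allocation takes $s^k\,2^{\tilde\Theta(\sqrt n)}$ queries. We also show that a $(1-\epsilon)$-optimal allocation among any polynomial number of bidders can be found with $2^{\tilde O(\sqrt{n/\epsilon})}$ queries, and that this exponent is tight. The upper bounds are deterministic and use only value queries. The lower bounds allow randomization and demand queries.

**Keywords:** preference elicitation, combinatorial auctions, query learning, monotone DNF, independent transversals.

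## 1. Introduction

An auctioneer has $n$ items to distribute among $k$ bidders. Each bidder has in mind a list of at most $s$ bundles, with a value for each, and can use only one of them. A traveler, for instance, might want a direct flight, or two connecting flights, or a train ticket together with a hotel room. Such a list is called a *DNF preference*, or an XOR bid. The auctioneer wants an allocation of maximum total value but cannot see the lists. It can ask a bidder what a bundle is worth, or what the bidder would buy at given item prices.

The difficulty is that a large bundle on a list can be masked by smaller ones, so that almost no question reveals it. This is why a list is hard to learn. A masked bundle matters to the auctioneer, however, only if the *other* bidders make all of the smaller bundles unusable. The cost of elicitation should therefore depend on how much competition there is.

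### 1.1 Preference Elicitation and the Number of Bidders

Blum et al. (2004) compared elicitation with exact learning in the case of two bidders. Learning one DNF preference takes $2^{\Omega(n)}$ value queries (Angluin, 1988). Blum et al. observed that the instances responsible for this are easy to elicit from two bidders, and they found different instances that need $2^{\Omega(\sqrt n)}$ queries. This contrast suggests a question: *how many bidders does it take before elicitation is as hard as learning?*

One might expect the answer to be at most about $\sqrt n$. A coalition of $k$ bidders behaves like one bidder with up to $(s+1)^k$ terms, and each bidder might be able to hide its own $\sqrt n$ bits. We show that the two sources of difficulty in fact only add in the exponent. For $n\le s\le\mathrm{poly}(n)$ and $k$ up to a constant times $n/\log n$, the number of queries needed to find an optimal allocation lies between

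$$s^k\,2^{\Omega(\sqrt n)}\qquad\text{and}\qquad s^k\,2^{O(\sqrt n\log^2 n)}.$$

Thus $\sqrt n$ bidders cost no more than two, up to logarithmic factors in the exponent, and the cost becomes $2^{\Omega(n)}$ only at $k=\Theta(n/\log n)$.

We then show that the factor $s^k$ can be avoided by giving up an $\epsilon$ fraction of the welfare. Let

$$M=\min\left\{\,n,\;\; k\log n,\;\; \sqrt{n/\epsilon}\,\log n\,\right\}.\tag{1}$$

For polynomially bounded $k$ and $s\ge n^2$, and $\epsilon$ below an absolute constant, the cost lies between $2^{\Omega(M+\sqrt n)}$ and $2^{O(M+\sqrt n\log^2 n)}$. This determines the exponent up to a constant factor when $k\ge\sqrt n\log n$ and $\epsilon\le1/\log^2 n$. Elsewhere a factor of at most $O(\log^2n)$ remains.

Both upper bounds come from one algorithm. Its queries ensure that each bidder has known terms that are nearly contained in that bidder's optimal bundle. The main task is to choose one such term per bidder with no overlaps. We can control how often a bidder intrudes on the others, but not how often they intrude on it. We prove a lemma on independent transversals showing that this one-sided control is enough.

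### 1.2 Related Work on Elicitation and Transversals

The closest earlier result is the two-bidder lower bound of Blum et al. (2004, Theorems 1 and 2). Our lower bounds build on their grid, on their treatment of demand queries, and on Angluin's example. They also ask whether $2^{O(\sqrt n)}$ queries suffice. The case $k=2$ of our upper bound comes within a factor $\log^2n$ of this exponent, but our concern is the dependence on $k$ and $\epsilon$, on which we know of no earlier work for this class.

Several other classes can be elicited from any number of bidders by learning each preference outright (Zinkevich et al., 2003, Santi et al., 2004). The same holds for DNF preferences if the auctioneer may put prices on whole bundles (Lahaie and Parkes, 2004). For arbitrary monotone preferences, any constant ratio better than $1/2$ takes exponential communication even with two bidders (Nisan and Segal, 2006). Polynomially many item-price demand queries give an $O(\sqrt n)$-approximation in general, while value queries do much worse (Blumrosen and Nisan, 2009).

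Separating long terms from short ones at about $\sqrt n$ is a familiar device in learning DNF from equivalence queries (Bshouty, 1996; see also Hellerstein et al., 2012). Those queries are not available here. Our approximation algorithm also uses the standard idea of enumerating the most valuable parts of a solution (Sahni, 1975).

The usual sufficient conditions for independent transversals bound the maximum degree (Haxell, 2001) or the average degree in each part (Glock and Sudakov, 2020, Kang and Kelly, 2020). The graphs that arise here need not satisfy either kind of condition. Our proof uses the harmonic-sum argument from the box game of Chvátal and Erdős (1978) and the cup game of Dietz and Sleator (1987).

## 2. Notation and Definitions

Let $S$ be the set of $n$ items, with $n$ sufficiently large. Logarithms are base 2 unless written $\ln$. We write $\sigma=s+1$ and $\ell=\log(kns)$. When a parameter is assumed to be at most $\mathrm{poly}(n)$, implied constants may depend on the polynomial.

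**Preferences:** An *$s$-term DNF preference* $f$ is given by at most $s$ subsets of $S$, called *terms*, each with a nonnegative real value. For $B\subseteq S$, $f(B)$ is the largest value of a term contained in $B$, or 0 if there is none. A bidder is *satisfied* by any bundle containing one of its terms. An *allocation* is a partition $(B_1,\dots,B_k)$ of $S$, with empty parts allowed. Its *welfare* is $\sum_i f_i(B_i)$, and $\mathrm{OPT}$ is the maximum welfare.

**Query types:** A *value query* to bidder $i$ specifies $B$ and returns $f_i(B)$. A *demand query* specifies nonnegative item prices $w$ and returns a bundle maximizing $f_i(B)-w(B)$, where $w(B)$ is the total price of $B$. An elicitor must work however the bidders break ties.

**Query complexity:** Consider randomized elicitors that use both query types and, on every profile of $k$ $s$-term preferences, output an allocation of welfare at least $(1-\epsilon)\mathrm{OPT}$ with probability at least $1/2$. Let $Q_\epsilon(n,k,s)$ be the least worst-case number of queries made by such an elicitor. Computation time is not counted. Clearly $Q_\epsilon\le k2^n$. Also, $Q_\epsilon$ is nondecreasing in $k$, since we may add bidders with no terms.

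## 3. Hard Instances with Many Bidders

In Angluin's example, a bidder is satisfied by any one of many disjoint pairs of items, and also by a hidden term containing one item from each pair. We will use additional bidders to make all of the pairs unusable. We begin with the general form of the argument.

### 3.1 Hidden Terms

In our hard instances, all terms of a given bidder have the same positive value. Each bidder has a fixed nonempty family of *public* terms, and some bidders $i$ also have one random *hidden* term $H_i$. A price vector $w$ *exposes* $H_i$ if $w(H_i)<w(T)$ for every public term $T$ of bidder $i$. An allocation is *public* if every satisfied bidder receives a bundle containing one of its public terms.

**Observation 1** *Suppose that $h$ bidders have hidden terms, and that each fixed price vector exposes each hidden term with probability at most $\gamma$. Suppose also that public allocations always have welfare less than $(1-\epsilon)\mathrm{OPT}$. Then $Q_\epsilon\ge 1/(2\gamma)-h$.*

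**Proof** A bidder whose terms have value $v$, and whose cheapest term costs $c$, has maximum utility $\max\{0,v-c\}$. So unless $w$ exposes its hidden term, it can answer the demand query $w$ as it would with only its public terms, and we have it do so. A value query $B$ is affected by $H_i$ only if $B$ contains $H_i$ and no public term. In that case the indicator vector of $S-B$ exposes $H_i$.

Fix the random bits of an elicitor that makes at most $N$ queries, and run it with the hidden terms removed. Each query gives a price vector as above. If the output is $(B_1,\dots,B_k)$, add the indicator vector of $S-B_i$ for each bidder $i$ with a hidden term. With probability at least $1-(N+h)\gamma$, none of these vectors exposes the hidden term of the corresponding bidder. The run on the true instance is then identical, and its output is public. Hence $(N+h)\gamma\ge1/2$. ■

### 3.2 Helpers and Collectors

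Both of our lower bounds use the following arrangement. There are $u$ *helpers*, each controlling its own $d$ *coordinates*, for a total of $D=ud$ coordinates. The other bidders are *collectors*. For each collector $i$ and coordinate $c$ there is a *pair* of items $\{x_{i,c,0},\,x_{i,c,1}\}$.

Each helper has a set of allowed bit strings indexed by its coordinates. For each allowed string $b$ it has the public term

$$\{x_{i,c,b_c}: i\text{ is a collector and }c\text{ is a coordinate of this helper}\}.$$

Choose an allowed string for every helper, uniformly and independently, and let $\beta\in\{0,1\}^D$ be their concatenation. For each collector $i$, let $K_i=\{x_{i,c,1-\beta_c}:1\le c\le D\}$.

The helpers' terms for $\beta$ and the sets $K_i$ are pairwise disjoint. On the other hand, a collector that receives both items of a pair leaves the helper controlling that coordinate unsatisfied.

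**Theorem 1** *If $s\ge n$ and $2\le k\le 2+n/(8\lceil\log s\rceil)$, then $Q_0(n,k,s)\ge s^{k-2}\,2^{\Omega(\sqrt n)}$.*

**Proof** Use two collectors and $u=k-2$ helpers, each with $s$ allowed strings of length $d=\lceil\log s\rceil$. This takes $4D\le n/2$ items. Add an $a\times a$ grid of items, where $a=\lfloor\sqrt{n/2}\rfloor$. Any remaining items appear in no term, and all values are 1.

The public terms of collector 1 are its $D$ pairs and the rows of the grid. Those of collector 2 are its $D$ pairs and the columns. Assign each grid item to one of the collectors by a fair coin, and let $H_i$ consist of $K_i$ and the grid items assigned to $i$. Each collector has at most $D+a+1\le s$ terms.

The hidden terms allow everyone to be satisfied, so $\mathrm{OPT}=k$. No public allocation does this, since a pair leaves a helper unsatisfied and every row meets every column.

Now fix a collector $i$ and prices $w$. Call a public term $T$ *costly* if $w(H_i\cap T)\ge w(T)/2$. The public terms of $i$ are disjoint, so if two of them are costly then $w$ does not expose $H_i$.

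By symmetry under complementation, each of the collector's $a$ grid terms is costly with probability at least $1/2$, and these events are independent. The probability that at most one occurs is at most $(a+1)2^{-a}$. Each pair is costly for at least one value of its bit $\beta_c$. So at most $D+1$ of the $s^{k-2}$ equally likely strings $\beta$ make at most one pair costly. Since $\beta$ is independent of the coins, Observation 1 applies with $h=2$ and

$$\gamma=(a+1)(D+1)\,2^{-a}\,s^{-(k-2)}.\qquad ■$$

For $k=2$ this is the instance of Blum et al. (2004). Public allocations then get at most half of the optimum, so

$$Q_\epsilon(n,k,s)\ge2^{\Omega(\sqrt n)}\quad\text{for all }\epsilon<1/2,\ k\ge2,\ s\ge n.\tag{2}$$

## 4. An Elicitor for Many Bidders

Only two bidders in Theorem 1 have anything to hide. We now show that the problem is not much harder when all of them do. The algorithm has two positive integer parameters, $m$ and $q$.

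### 4.1 Two Combinatorial Lemmas

The first lemma lets us exclude every known term that extends far outside an unknown set $H$, without excluding $H$ itself.

**Lemma 2** *Let $t=(n/m)\log(2\sigma)$. For every list $\mathcal L$ of at most $\sigma$ subsets of $S$ there is a family $\mathcal R$ of at most $n^22^{t+2}$ subsets of $S$ with the following property. For each nonempty $H\subseteq S$, some $R\in\mathcal R$ is disjoint from $H$ and meets every $T\in\mathcal L$ with $|T-H|\ge m|H|/n$.*

**Proof** Fix a size $h\in\{1,\dots,n\}$. Form $R$ by leaving each item out independently with probability $2^{-t/h}$. If $|H|=h$, then $R$ avoids $H$ with probability $2^{-t}$. Conditioned on this, it avoids a given $T$ with $|T-H|\ge mh/n$ with probability at most $2^{-tm/n}=1/(2\sigma)$. So $R$ works for $H$ with probability at least $2^{-t-1}$.

The probability that $\lceil n2^{t+1}\rceil$ independent samples all fail for $H$ is at most $e^{-n}$. There are at most $2^n$ sets $H$, so some choice of samples works for all $H$ of size $h$. Take the union of these families over $h$. ■

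For the second lemma, consider a digraph whose vertices are partitioned into nonempty finite parts $V_1,\dots,V_L$, with no arcs inside a part. A *transversal* consists of one vertex from each part. It is *independent* if there is no arc between any two of its vertices.

**Lemma 3** *Let $\eta\le 1/(12(1+\ln L))$. Suppose that, for every transversal and every $i$, at most $\eta|V_i|$ vertices of $V_i$ receive an arc from the transversal. Then there is an independent transversal.*

**Proof** For a vertex $v$, let $\alpha_j(v)$ be the fraction of $V_j$ that sends an arc to $v$, and let $\omega(v)=\sum_j\alpha_j(v)$. A uniformly random transversal sends an arc to $v$ with probability

$$1-\prod_j(1-\alpha_j(v))\ \ge\ 1-e^{-\omega(v)}.$$

By hypothesis, this probability averages at most $\eta$ over each part. So at least half of the vertices in each part satisfy $1-e^{-\omega(v)}\le2\eta$, and hence $\omega(v)\le4\eta$. Call these vertices *light*.

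We serve the parts one at a time, choosing a light vertex from each. The *load* of a part is the fraction of its vertices that send an arc to some vertex already chosen. At each step we serve an unserved part of largest load. Choosing a light vertex $v$ raises the sum of all loads by at most $\omega(v)\le4\eta$.

Suppose $J-1$ steps have been completed, and let $V_i$ be the part to be served at step $J$. Consider only the $J$ parts selected at steps $1,\dots,J$, and follow the average load of those among them that are still unserved. It starts at zero. At step $j<J$ we remove a part of largest load, which does not raise the average. The vertex then chosen raises the average over the remaining $J-j$ parts by at most $4\eta/(J-j)$. Therefore the load of $V_i$ at step $J$ is at most

$$4\eta\sum_{j=1}^{J-1}\frac1{J-j}\ \le\ 4\eta(1+\ln L)\ \le\ \frac13.$$

The chosen vertices extend to a transversal, so at most an $\eta\le1/12$ fraction of $V_i$ receives an arc from them. Since $1/3+1/12<1/2$, some light vertex of $V_i$ has no arc to or from a chosen vertex. We choose it and continue. ■

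### 4.2 The Algorithm

Set $\eta=1/(12(1+\ln n))$ and $r=\lceil(\ln\sigma)/\eta\rceil$, so that $r=O(\ell^2)$.

For each bidder $i$, the elicitor keeps a list $\mathcal L_i$ consisting of the empty set and the terms of $f_i$ found so far. We call all of these *listed terms*. The elicitor knows $f_i(T)$ for each $T\in\mathcal L_i$, and so it knows the function

$$g_i(B)=\max\{f_i(T):T\in\mathcal L_i,\ T\subseteq B\}\ \le\ f_i(B).$$

Let $\mathcal R_i$ be the first family, in some fixed order, that satisfies Lemma 2 for $\mathcal L_i$. A *blocker* is a set of the form $P\cup(W-X)$, where

- $P$ is a union of listed terms, one from each of at most $q$ bidders;
- $W$ is a union of at most $rm$ listed terms of any bidders;
- $X$ is any set of at most $rm$ items.

The algorithm is as follows.

1. Query $f_i(\emptyset)$ and set $\mathcal L_i=\{\emptyset\}$ for every $i$.
2. For every bidder $i$, every $R\in\mathcal R_i$ and every blocker $Y$, query $f_i$ on $B=S-(R\cup Y)$.
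3. If some answer has $f_i(B)>g_i(B)$, pick one such $i$ and $B$. Go through the items of $B$, dropping each one whose removal leaves the value unchanged. Add the resulting set to $\mathcal L_i$ and return to step 2.
4. Otherwise, output an allocation that is optimal for $g_1,\dots,g_k$.

Step 3 is the term-finding step of Angluin (1988).

**Observation 2** *The algorithm halts after at most $\min\{\sigma^k,(k\sigma)^q\}\cdot2^{O(n\ell/m+m\ell^3)}$ value queries.*

**Proof** Step 3 uses at most $n$ queries and produces a minimal subset of $B$ of value $f_i(B)$. This set is a term of $f_i$, and it is new because $g_i(B)<f_i(B)$. So each list has at most $\sigma$ members, and step 2 runs at most $ks+1$ times.

There are at most $\min\{\sigma^k,(k\sigma)^q\}$ choices of $P$, and at most $(k\sigma(n+1))^{rm}=2^{O(m\ell^3)}$ choices of $(W,X)$. By Lemma 2 there are $2^{O(n\ell/m+\ell)}$ choices of $(i,R)$. ■

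### 4.3 Why the Listed Terms Suffice

**Lemma 4** *The output has welfare at least $(1-m/q)\mathrm{OPT}$. If $q\ge k$, it is optimal.*

**Proof** Consider the final lists. It suffices to find pairwise disjoint listed terms, one per bidder, of the claimed total value. Let $(H_1,\dots,H_k)$ be an optimal allocation and let $v_i=f_i(H_i)$. For $H_i\ne\emptyset$, call $T\in\mathcal L_i$ a *candidate* for $i$ if

$$f_i(T)\ge v_i\qquad\text{and}\qquad|T-H_i|<m|H_i|/n.$$

We use the queries only through the following fact.

$(*)$ *If $H_i\neq\emptyset$ and $Y$ is a blocker disjoint from $H_i$, then some candidate for $i$ is disjoint from $Y$.*

To see this, take $R\in\mathcal R_i$ as in Lemma 2 for $H_i$. The bundle $B=S-(R\cup Y)$ contains $H_i$ and was queried in the last round, so $g_i(B)=f_i(B)\ge v_i$. Thus $B$ contains some $T\in\mathcal L_i$ with $f_i(T)\ge v_i$. Since $T$ avoids $R$, it is a candidate.

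*Small bidders.* Call $i$ *small* if $|H_i|\le n/m$, and *large* otherwise. The number $L$ of large bidders is less than $m$ and at most $n$. Each small bidder $j$ has a listed term $U_j\subseteq H_j$ with $f_j(U_j)\ge v_j$. Indeed, if $H_j=\emptyset$ we take $U_j=\emptyset$. Otherwise $(*)$ with $Y=\emptyset$ gives a candidate, which has fewer than one item outside $H_j$.

If $L=0$, we are done. Otherwise, *protect* the $q$ small bidders with the largest values $v_j$, or all small bidders if there are fewer than $q$. Let $P$ be the union of their terms $U_j$. This set is disjoint from $H_i$ for every large $i$.

*Pruning the candidates.* A *selection* consists of one candidate $T_j$ for each large bidder $j$. Every selection satisfies

$$\sum_j|T_j-H_j|<m.\tag{3}$$

Its *shadow* on a large bidder $i$ is $\bigl(\bigcup_{j\ne i}T_j\bigr)-H_i$. For $j\neq i$ we have $T_j\cap H_i\subseteq T_j-H_j$, so by (3) the union $\bigcup_{j\ne i}T_j$ has fewer than $m$ items in $H_i$. A union of at most $r$ shadows on $i$ therefore equals $W-X$, where $W$ is a union of at most $rm$ listed terms and $X=W\cap H_i$ has at most $rm$ items. By $(*)$, for any collection of at most $r$ shadows on $i$, some candidate for $i$ avoids all of them and also avoids $P$.

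For each large $i$, start with the family of its candidates that avoid $P$. As long as some shadow on $i$ meets more than an $\eta$ fraction of the current family, delete the members that it meets. After $r$ deletion steps, fewer than $\sigma(1-\eta)^r\le1$ members would remain, contradicting the previous paragraph. So the process stops with a nonempty family $V_i$, and every shadow on $i$ meets at most $\eta|V_i|$ of its members.

*Choosing disjoint candidates.* Form a digraph on the disjoint union of the families $V_i$. For $j\ne i$, put an arc from $T\in V_j$ to $T'\in V_i$ if $T$ and $T'$ share an item outside $H_i$. A transversal is a selection, and the members of $V_i$ that receive an arc from it are exactly those that meet its shadow on $i$. Lemma 3 therefore gives an independent transversal $(T_i)$. For $i\ne j$, the absence of arcs in both directions means that

$$T_i\cap T_j\subseteq H_i\cap H_j=\emptyset.$$

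*The allocation.* Give each large bidder its term $T_i$. Give each small bidder its term $U_j$, unless $U_j$ meets some $T_i$. In that case $j$ is *displaced* and receives the empty set. Every bidder $i$ that is not displaced gets value at least $v_i$.

A displaced bidder $j$ has an item of $H_j$ in some $T_i-H_i$. The sets $H_j$ are disjoint, so by (3) fewer than $m$ bidders are displaced. None of them is protected, because each $T_i$ avoids $P$. If $q\ge k$, it follows that nobody is displaced. In general, an unprotected small bidder has $v_j\le\mathrm{OPT}/q$, so the loss is at most $(m/q)\mathrm{OPT}$. ■

**Theorem 5** *An optimal allocation among $k$ bidders with $s$-term DNF preferences can be found deterministically with $(s+1)^k\,2^{O(\sqrt n\,\ell^2)}$ value queries.*

**Proof** If $\ell>\sqrt n$, query every bidder on every bundle. Otherwise take $q=k$ and $m=\lceil\sqrt n/\ell\rceil$ in Observation 2 and Lemma 4. ■

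The exponent $\sqrt n$ depends on Lemma 3. Choosing the candidates at random and taking a union bound over the large bidders would require $\eta$ of order $1/m$, and the exponent would become $\tilde O(n^{2/3})$.

**Corollary 6** *Let $n\le s\le\mathrm{poly}(n)$. For $2\le k\le n/(8\lceil\log s\rceil)$,*

$$s^k\,2^{\Omega(\sqrt n)}\ \le\ Q_0(n,k,s)\ \le\ s^k\,2^{O(\sqrt n\log^2n)}.$$

*Moreover, $Q_0(n,k,s)\ge2^{\Omega(n)}$ if and only if $k=\Omega(n/\log n)$.*

**Proof** Combine Theorems 1 and 5, using $s^2=2^{o(\sqrt n)}$ and $(s+1)^k\le es^k$ for $k\le s$. The last statement follows because $Q_0$ is nondecreasing in $k$. ■

## 5. Exact Versus Approximate Elicitation

In the instance of Theorem 1, an auctioneer willing to disappoint one helper needs no queries at all. We now show that a small loss of welfare always limits the effect of a large number of bidders, and we determine by how much.

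### 5.1 An Approximation Scheme

**Theorem 7** *For every $0<\epsilon<1$, an allocation of welfare at least $(1-\epsilon)\mathrm{OPT}$ can be found deterministically with*

$$2^{O\left(\sqrt{n/\epsilon}\,\ell\;+\;\sqrt n\,\ell^2\right)}$$

*value queries.*

**Proof** Let $y=\ell+\epsilon^{-1/2}$, so that the claimed exponent is $O(\sqrt n\,\ell y)$. If $y>\sqrt n$, query every bidder on every bundle. Otherwise take $m=\lceil\sqrt n/y\rceil$ and $q=\lceil m/\epsilon\rceil$. Lemma 4 gives the welfare guarantee. By Observation 2, the logarithm of the number of queries is

$$O(q\ell+n\ell/m+m\ell^3)=O(m\ell y^2+n\ell/m)=O(\sqrt n\,\ell y).\qquad ■$$

### 5.2 When Approximation Remains Difficult

For a matching lower bound we use many collectors. They must be prevented from all disappointing the same few helpers, so each public term will consist of several pairs chosen at random.

**Theorem 8** *Let $s\ge n^2$, $k\ge2$ and $0\le\epsilon\le2^{-9}$. Let $M$ be as in (1), with $\sqrt{n/0}=\infty$. Then $Q_\epsilon(n,k,s)\ge2^{\Omega(M+\sqrt n)}$.*

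**Proof** By (2) we may assume $M\ge\sqrt n$. We use the arrangement of Section 3.2 with $d=\lfloor\frac12\log n\rfloor$ and all $2^d$ strings allowed. The number $u$ of helpers is the largest even integer not exceeding $\frac18\min\{k,\,n/d,\,\sqrt{n/\epsilon}\}$. Then $D=ud=\Theta(M)$, $D\le n/8$, and $u\ge256d$.

There are $2p$ collectors, where $p=\lfloor2\epsilon u/d\rfloor+1$. Thus

$$2\epsilon u<pd\le2\epsilon u+d\le u/128.\tag{4}$$

The construction uses $u+2p\le k$ bidders and $4pdu\le8\epsilon u^2+4du\le n$ items.

We claim that there are families $\mathcal E_1,\dots,\mathcal E_{2p}$, each consisting of at most $D4^d$ sets of at most $2d$ coordinates, such that:

(a) every set of $D/2$ coordinates contains a member of each family;

(b) any $p$ sets from $p$ different families together involve the coordinates of more than $pd$ helpers.

To prove this, generate $D4^d$ sets for each family, each from $2d$ independent uniform draws of a coordinate. One such set lies inside a fixed half of the coordinates with probability $4^{-d}$. So (a) fails with probability at most $2p\,2^De^{-D}=o(1)$.

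For (b), let $z=pd/u\le1/128$ and fix a set of $pd$ helpers. A given family has a member involving only these helpers with probability at most $D4^dz^{2d}$, independently of the other families. There are at most $(e/z)^{pd}$ choices of the helpers and at most $4^p$ choices of $p$ families. Since $4D\le n/2\le2\cdot4^d$, property (b) fails with probability at most

$$\left(4D(4ez)^d\right)^p\le\left(2(e/8)^d\right)^p=o(1).$$

This proves the claim, and we fix such families.

For each $E\in\mathcal E_i$, collector $i$ has the public term $\{x_{i,c,0},x_{i,c,1}:c\in E\}$. Its hidden term is $K_i$. Every bidder has at most $n^2$ terms. The helpers' terms have value 1 and the collectors' terms have value $u/(2p)$. Everyone can be satisfied, so $\mathrm{OPT}=2u$.

Consider a public allocation. If it satisfies fewer than $p$ collectors, its welfare is less than $3u/2$. Otherwise, by (b), it leaves more than $pd$ helpers unsatisfied. In both cases, using (4), the welfare is less than $(1-\epsilon)2u$.

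Finally, fix a collector $i$ and prices $w$. Take its $D/2$ cheapest pairs, and let $\pi$ be the largest price of a pair among them. By (a), some public term costs at most $2d\pi$. In each of the other $D/2$ pairs, mark one item of price at least $\pi/2$. The marked items lie in $K_i$ independently with probability $1/2$. If at least $4d$ of them do, then $w(K_i)\ge2d\pi$ and $K_i$ is not exposed. So the probability of exposure is at most

$$\gamma=D^{4d}\,2^{-D/2}=2^{-\Omega(M)}.$$

Observation 1, with $h=2p\le n$, completes the proof. ■

**Corollary 9** *Let $n^2\le s\le\mathrm{poly}(n)$, $2\le k\le\mathrm{poly}(n)$ and $0\le\epsilon\le2^{-9}$. Then*

$$\Omega(M+\sqrt n)\ \le\ \log Q_\epsilon(n,k,s)\ \le\ O(M+\sqrt n\log^2n).$$

*In particular, $\log Q_\epsilon=\Theta(M)$ whenever $k\ge\sqrt n\log n$ and $\epsilon\le1/\log^2n$.*

**Proof** The lower bound is Theorem 8. For the upper bound, take the best of $k2^n$, Theorem 5 and Theorem 7. ■

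## 6. Conclusions and Open Problems

The exponent in the cost of eliciting polynomial-size DNF preferences has two parts. One is about $\sqrt n$ and is already present with two bidders. The other grows by about $\log n$ per bidder, until it is capped by the required accuracy or by the number of items. Elicitation takes $2^{\Omega(n)}$ queries, as exact learning does, only when there are $\Omega(n/\log n)$ bidders and the allowed loss is an $O(\log^2n/n)$ fraction of the welfare.

Our bounds leave a logarithmic gap where the two parts meet.

**Open Problem 1** *For $k=\sqrt n$ and $n\le s\le\mathrm{poly}(n)$, the quantity $\log Q_0(n,k,s)$ lies between $\Omega(\sqrt n\log n)$ and $O(\sqrt n\log^2n)$. What is its order?*

If Lemma 3 holds with a constant $\eta$, the upper bound improves to $O(\sqrt n\log^{3/2}n)$.

We have also considered only approximation ratios close to 1.

**Open Problem 2** *For large $\alpha$, how many value queries are needed to obtain a $1/\alpha$ fraction of the optimal welfare from polynomially many bidders with polynomial-size DNF preferences?*

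## References

Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Avrim Blum, Jeffrey Jackson, Tuomas Sandholm, and Martin Zinkevich. Preference elicitation and query learning. *Journal of Machine Learning Research*, 5:649–667, 2004.

Liad Blumrosen and Noam Nisan. On the computational power of demand queries. *SIAM Journal on Computing*, 39(4):1372–1391, 2009.

Nader H. Bshouty. A subexponential exact learning algorithm for DNF using equivalence queries. *Information Processing Letters*, 59(1):37–39, 1996.

Vašek Chvátal and Paul Erdős. Biased positional games. *Annals of Discrete Mathematics*, 2:221–229, 1978.

Paul F. Dietz and Daniel D. Sleator. Two algorithms for maintaining order in a list. In *ACM Symposium on Theory of Computing (STOC)*, pages 365–372, 1987.

Stefan Glock and Benny Sudakov. An average degree condition for independent transversals. arXiv:2003.01683, 2020.

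Penny E. Haxell. A note on vertex list colouring. *Combinatorics, Probability and Computing*, 10(4):345–347, 2001.

Lisa Hellerstein, Devorah Kletenik, Linda Sellie, and Rocco Servedio. Tight bounds on proper equivalence query learning of DNF. In *Conference on Learning Theory (COLT)*, 2012.

Ross J. Kang and Tom Kelly. Colourings, transversals and local sparsity. arXiv:2003.05233, 2020.

Sébastien Lahaie and David C. Parkes. Applying learning algorithms to preference elicitation. In *ACM Conference on Electronic Commerce (ACM-EC)*, 2004.

Noam Nisan and Ilya Segal. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory*, 129(1):192–224, 2006.

Sartaj Sahni. Approximate algorithms for the 0/1 knapsack problem. *Journal of the ACM*, 22(1):115–124, 1975.

Paolo Santi, Vincent Conitzer, and Tuomas Sandholm. Towards a characterization of polynomial preference elicitation with value queries in combinatorial auctions. In *Conference on Learning Theory (COLT)*, 2004.

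Martin Zinkevich, Avrim Blum, and Tuomas Sandholm. On polynomial-time preference elicitation with value queries. In *ACM Conference on Electronic Commerce (ACM-EC)*, pages 176–185, 2003.
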